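\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\ch}{ch}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition-proposition}[theorem]{Definition-Proposition}
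\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Funnel control with singular outputs\\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of funnel controllers is characterised for continuous, possibly singular, outputs on manifolds. The systems are fully actuated and of any known order, with unknown drift, unknown sign-definite gain and stable internal dynamics. The output map is known, the actuated state is measured, and the funnel is relatively compact over bounded times. A controller with continuously varying solutions that succeeds from all initial data in the funnel exists if, and only if, narrowing the funnel induces homotopy equivalences between the sets of admissible states. One smooth dynamic controller then serves all such systems of a given order; its dynamic part cannot be omitted in general. For one initial state, constant width and references in a closed manifold, robust finite-dimensional tracking is characterised by a compact fibre bundle. Finally, for widths up to the injectivity radius and finitely generated homotopy groups, continuous tracking on all horizons forces the output map to be surjective on the third homotopy group.
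\end{abstract}

\section{Introduction}

This note is concerned with output tracking inside a prescribed funnel for the system
\begin{align}\label{eq:plant}
\nabla_t^{\nu-1}\ddt x = f(\mathbf{x},\eta)+B(\mathbf{x},\eta)u,\qquad \ddt\eta=f_0(\mathbf{x},\eta)
\end{align}
of order $\nu\geq 1$ on an $n$-dimensional Riemannian manifold $(M,g)$. Here, $\nabla_t$ is the covariant derivative along $x$, the actuated state is $\mathbf{x}=(x,v_1,\dots,v_{\nu-1})$ with $v_i=\nabla_t^{i-1}\ddt x$, and $\eta\in\R^l$ is an internal state. The input lies in a vector bundle $E\to M$. The maps $f$, $B$ and $f_0$ are smooth and unknown. Given a continuous output map $h:M\to N$ into a Riemannian manifold, a reference $y_{\mathrm{ref}}$ and a funnel boundary $\psi$, the aim is
\begin{align*}
d_N\big(h(x(t)),y_{\mathrm{ref}}(t)\big)<\psi(t)\qquad\text{for all }t\geq t_0.
\end{align*}
The controller may use $h$ and $\mathbf{x}$.

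Euclidean funnel control solves such problems for outputs with a well-defined relative degree, cf.~\cite{IRS02,BIR21}. Kirchhoff and Berger~\cite{KB26} carried it over to Riemannian manifolds for $\nu=1$ and $h=\mathrm{id}$. They name nonlinear outputs, higher relative degree and bundles of reference submanifolds as the next problems. Funnels of more general shape are treated in~\cite{Kir26,MLBD23}.

On manifolds, however, the topology may rule out a relative degree altogether. For instance, Gottlieb~\cite{Got86} showed that every smooth map from a torus to $S^2$ or $SO(3)$ has singular points, and Baker and Wampler~\cite{BW88} excluded locally cyclic algorithms for exact tracking with such outputs; see the survey~\cite{Pav17}. A model-based controller that passes isolated transversal singularities is given in~\cite{Bor26}. These results do not decide whether an error of prescribed positive size can be maintained, nor which property of $h$ is actually required for it.

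We shall answer this question. Theorem~\ref{thm:main} replaces the rank condition on $h$ by a condition on the homotopy type of the funnel sections. Under the assumptions of Section~\ref{sec:ass}, it is necessary for any controller that succeeds from all initial data with continuously varying solutions, and it is sufficient for a smooth funnel controller that does not use $f$, $B$ or $f_0$. The condition is the same for all orders, and it covers reference submanifolds as well. Theorem~\ref{thm:single} gives the corresponding characterisation for robust tracking from one initial state, at constant width and with a closed manifold of reference values. Theorem~\ref{thm:pi3} gives a computable obstruction, which applies even to continuous controllers with infinite memory and preview of the reference.

Manifolds are smooth, second countable and without boundary; $M$, $N$ and the manifold $Y$ of reference values below are connected. Products carry the product metric.

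\section{Reminder on topological notions}

We collect the tools from topology that the proofs require.

\begin{proposition}\label{prop:facts}
\begin{enumerate}[(i)]
\item (Ehresmann) A proper submersion from a non-empty manifold to a connected manifold is a smooth fibre bundle.
\item (cf.~\cite[Chapter 7]{May99}) If an inclusion $U'\subseteq U$ is a homotopy equivalence, then the fibration
\begin{align*}
\set{c\in\mathcal{C}([0,1],U)\,\big\vert\,c(1)\in U'}\to U,\qquad c\mapsto c(0)
\end{align*}
is fibre homotopy equivalent to $\mathrm{id}_U$. In particular, preimages of contractible sets are contractible.
\end{enumerate}
\end{proposition}

The next lemma is a special case of a selection theorem of Uspenskij~\cite{Usp98}. We include the short proof.

\begin{lemma}\label{lem:selection}
Let $X$ be a manifold, $\mathcal{Y}$ a metric space and $G\subseteq X\times\mathcal{Y}$ an open set whose slices $G_x$ are non-empty and contractible. Then $G$ contains the graph of a continuous map $X\to\mathcal{Y}$.
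\end{lemma}
\begin{proof}
For $j=0,\dots,\dim X$, we construct a locally finite open cover $\mathcal{U}_j$ and non-empty compact sets $K_U$, $U\in\mathcal{U}_j$, with two properties. First, $\overline{U}\times K_U\subseteq G$. Second, the union of those $K_{U'}$ for which $U'$ belongs to an earlier cover and meets $U$ is contained in $K_U$ and can be contracted within $K_U$.

Given $x\in X$, only finitely many members $U'$ of earlier covers have $x\in\overline{U'}$. The union of their sets $K_{U'}$ is a compact subset of $G_x$, so it contracts within a non-empty compact set $K_x\subseteq G_x$. Choose an open neighbourhood $O_x$ of $x$ which meets no other member of an earlier cover and satisfies $O_x\times K_x\subseteq G$. Let $\mathcal{U}_j$ be a locally finite open cover so that each $\overline{U}$ lies in some $O_x$, and put $K_U:=K_x$ for one such $x$.

Triangulate $X$ so finely that each closed $j$-simplex $\Sigma$ lies in some $U(\Sigma)\in\mathcal{U}_j$. By the second property, a map sending each $\Sigma$ into $K_{U(\Sigma)}$ can be built by induction over the skeleta. By the first, its graph lies in $G$.
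\end{proof}

The following facts on projective bundles are used in Section~\ref{sec:obstruction} only.

\begin{definition-proposition}[{cf.~\cite[\S 1]{Gro68}}]\label{prop:serre}
For a principal $PU(m)$-bundle $\mathcal{P}$ over a finite CW complex $K$, let $w(\mathcal{P})\in H^2(K;\Q/\Z)$ be the obstruction to a lift to $SU(m)$, where $\Z/m$ is included in $\Q/\Z$. Its sign is chosen so that $w=c_1(\mathcal{E})/m$ modulo $\Z$ for the projectivisation of a complex vector bundle $\mathcal{E}$ of rank $m$.
\begin{enumerate}[(i)]
\item $\mathcal{P}$ is a projectivisation if, and only if, the Bockstein image of $w(\mathcal{P})$ in $H^3(K;\Z)$ vanishes.
\item (Serre) Each torsion class in $H^3(K;\Z)$ is the Bockstein image of $w(\mathcal{P})$ for some $m$ and some $\mathcal{P}$.
\end{enumerate}
\end{definition-proposition}

\section{Assumptions}\label{sec:ass}

The assumptions on the system are the customary ones of funnel control.

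\begin{assumption}\label{ass:plant}
A vector bundle morphism $\digamma:\mathcal{T}M\to E$ is known so that, for an unknown constant $\sigma\in\set{\pm1}$,
\begin{align*}
\sigma g\big(X,B(\mathbf{x},\eta)\digamma X\big)>0\qquad\text{for all }(\mathbf{x},\eta)\text{ and }X\in\mathcal{T}_xM\setminus\set{0}.
\end{align*}
Moreover, along any solution on an interval $[t_0,t_*)$ with $t_*\leq\infty$, $\eta$ is bounded whenever $\mathbf{x}$ stays in a compact set.
\end{assumption}

The output enters only through the error. We therefore fix a Riemannian manifold $Y$ of reference values, a continuous \textit{error function} $e:Y\times M\to[0,\infty)$ and an interval $I=(r_-,r_+)\subseteq(0,\infty)$ of funnel widths. The case of an output is $Y\subseteq N$ open and $e(y,x)=d_N(h(x),y)$. A family of compact reference submanifolds $S_y$ gives $e(y,x)=d_g(x,S_y)$. Put
\begin{align*}
P:=Y\times I,\quad M_y^r:=\set{x\in M\,\big\vert\,e(y,x)<r},\quad \Omega:=\set{(y,r,x)\in P\times M\,\big\vert\,x\in M_y^r}.
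\end{align*}
A reference and a funnel boundary together form a locally Lipschitz curve
\begin{align*}
p=(y_{\mathrm{ref}},\psi):[0,\infty)\to P,
\end{align*}
and the control objective is $(p(t),x(t))\in\Omega$ for all $t\geq t_0$. For $Q\subseteq P$, a subscript $Q$ denotes the part of a set lying over $Q$.

\begin{assumption}\label{ass:compact}
For each compact $Q\subseteq P$, the closure of $\Omega_Q$ in $P\times M$ is compact.
\end{assumption}

This corresponds to the compactness assumption of~\cite{KB26}. It holds if $M$ is compact, and it holds for a proper output map into a complete manifold. No differentiability of $e$ is assumed.

\section{Funnel control with singular outputs}

We first treat the case that a smooth barrier function is available on an extended state space. The general case is then reduced to it.

\subsection{The controller}

In this subsection, $P$ may be any Riemannian manifold.

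\begin{definition}\label{def:barrier}
A \textit{barrier} consists of a Riemannian manifold $Z$, an open set $\W\subseteq P\times M\times Z$, a smooth function $L:\W\to[0,\infty)$ and a smooth vector field $V$ on $\W$ with vanishing $P$-component so that, for each compact $Q\subseteq P$,
\begin{enumerate}[(a)]
\item the projection of $\W_Q$ to $M$ is relatively compact,
\item $\W_Q\cap\set{L\leq c}$ and $\W_Q\cap\set{VL\geq -c}$ are compact for all $c\in\R$.
\end{enumerate}
\end{definition}

A barrier defines the following controller with state $\zeta\in Z$. All functions on $\W$ are evaluated at $w=(p(t),x,\zeta)$, and $i=1,\dots,\nu-1$.
\begin{equation}\label{eq:controller}
\begin{aligned}
k&=(1+\norm{\mathrm{d}L}^2)(1+\norm{V}^2), & \ddt\zeta&=-k\grad_\zeta L,\\
\kappa_1&=L, & \alpha_1&=-k\grad_xL,\\
\varepsilon_i&=(v_i-\alpha_i)/\lambda_i, & &\\
\kappa_{i+1}&=(1-\norm{\varepsilon_i}_g^2)^{-1}, & \alpha_{i+1}&=-\kappa_{i+1}\varepsilon_i,\\
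u&=\cos(\kappa_\nu)\,\digamma\alpha_\nu. & &
\end{aligned}
\end{equation}
The constants $\lambda_i:=1+\norm{v_i(t_0)-\alpha_i(t_0)}_g$ are set successively at the initial time. No derivative of $p$ is used. The recursion is a covariant form of that of Bechlioulis and Rovithakis~\cite{BR14}, and the unknown sign is handled by an oscillating factor as in~\cite{BIR21,KB26}.

\begin{proposition}\label{prop:controller}
Let a barrier be given, let~\eqref{eq:plant} satisfy Assumption~\ref{ass:plant}, and let $p:[0,\infty)\to P$ be locally Lipschitz. For each initial datum with $w(t_0)\in\W$, the closed loop~\eqref{eq:plant},~\eqref{eq:controller} has a unique solution on $[t_0,\infty)$, and $w(t)\in\W$ throughout. If $p$ is globally Lipschitz with relatively compact range, then $w$ stays in a compact subset of $\W$, and $v_i$, $\eta$, $k$, $\kappa_i$ and $u$ are bounded.
\end{proposition}
\begin{proof}
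On the open domain given by $w\in\W$ and $\norm{\varepsilon_i}_g<1$, the closed loop is continuous in time and smooth in the state. Let $[t_0,t_*)$ be the interval of the maximal solution. Suppose that $p$ is Lipschitz on this interval with values in a compact set $Q$; this is automatic if $t_*<\infty$. Both claims follow once we show that $w$ stays in a compact subset of $\W$ and that all $\kappa_i$, $v_i$ and $\eta$ are bounded.

We use the following observation. Let $\kappa$ be locally Lipschitz, and suppose that $\ddt\kappa<0$ at almost all times at which $\sigma\cos\kappa\geq\frac12$ and $\kappa$ exceeds a fixed constant. Then $\kappa$ is bounded from above. Indeed, $\set{\sigma\cos\geq\frac12}$ contains an interval above that constant and above $\kappa(t_0)$, which $\kappa$ cannot cross.

\textit{Step 1.} Write $\ddt x=D+G\alpha_1$. If $\nu\geq2$, then $D=\lambda_1\varepsilon_1$ and $G=\mathrm{id}$. If $\nu=1$, then $D=f$ and $G=\cos(L)B\digamma$; in this case $x$ stays in a compact set by~(a), so that $\eta$ is bounded. In both cases, $G$ is bounded, and there are $C>0$ and $\gamma\in(0,1]$ so that $\norm{\ddt p}+\norm{D}_g\leq C$ almost everywhere and $g(X,GX)\geq\gamma\norm{X}_g^2$ whenever $\sigma\cos L\geq\frac12$. At almost all such times,
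\begin{align*}
\ddt L(w)&\leq C\norm{\mathrm{d}L}-\gamma k\big(\norm{\grad_xL}^2+\norm{\grad_\zeta L}^2\big)\\
&\leq(1+\norm{\mathrm{d}L}^2)\big(C-\gamma(VL)^2\big).
\end{align*}
The second line follows from the Cauchy-Schwarz inequality, since $V$ has no $P$-component. By~(b), the right-hand side is negative outside a compact subset of $\W_Q$, and hence for large $L$. Therefore, $L(w)$ is bounded, and $w$ stays in a compact subset of $\W$ by~(b). Consequently, $\ddt w$, $\alpha_1$ and $\nabla_t\alpha_1$ are essentially bounded.

\textit{Step 2.} Let $1\leq i\leq\nu-1$, and suppose that $\alpha_1,\dots,\alpha_i$ and $\nabla_t\alpha_i$ are essentially bounded. We have $\lambda_i\nabla_t\varepsilon_i=D_i+G_i\alpha_{i+1}$ with
\begin{align*}
(D_i,G_i)=\begin{cases}
(\lambda_{i+1}\varepsilon_{i+1}-\nabla_t\alpha_i,\ \mathrm{id}), & i<\nu-1,\\
(f-\nabla_t\alpha_i,\ \cos(\kappa_\nu)B\digamma), & i=\nu-1.
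\end{cases}
\end{align*}
In the second case, all $v_j=\alpha_j+\lambda_j\varepsilon_j$ are bounded, and hence so is $\eta$. Thus, in both cases, $D_i$ and $G_i$ are essentially bounded, and there are $C_i,\gamma_i>0$ with
\begin{align*}
\frac{\lambda_i}{2}\ddt\norm{\varepsilon_i}_g^2\leq C_i-\gamma_i\kappa_{i+1}\norm{\varepsilon_i}_g^2=C_i-\gamma_i(\kappa_{i+1}-1)
\end{align*}
at almost all times with $\sigma\cos\kappa_{i+1}\geq\frac12$. By the observation, $\kappa_{i+1}$ is bounded. It follows in turn that $\alpha_{i+1}$, $\nabla_t\varepsilon_i$ and $\nabla_t\alpha_{i+1}$ are essentially bounded. Induction on $i$ completes the proof.
\end{proof}

\subsection{All initial states}

We return to $P=Y\times I$ and state the main result.

\begin{theorem}\label{thm:main}
Let $e$ be continuous and let Assumption~\ref{ass:compact} be satisfied. The following are equivalent.
\begin{enumerate}[(i)]
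\item For all $y\in Y$ and $r<r'$ in $I$, with $\psi(t):=(1-t)r'+tr$, there is a continuous map
\begin{align*}
(t,t_0,x_0)\mapsto x(t;t_0,x_0)\in M_y^{\psi(t)},\qquad 0\leq t_0\leq t\leq1,\quad x_0\in M_y^{\psi(t_0)},
\end{align*}
with $x(t_0;t_0,x_0)=x_0$.
\item For all $y\in Y$ and $r<r'$ in $I$, the inclusion $M_y^r\subseteq M_y^{r'}$ is a homotopy equivalence.
\item There is a barrier with $Z=\R^{2n+2}\times S^1$ and $\W=\Omega\times Z$.
\end{enumerate}
In that case, the controller~\eqref{eq:controller} achieves
\begin{align*}
\forall\,t\geq t_0:\ e\big(y_{\mathrm{ref}}(t),x(t)\big)<\psi(t)
\end{align*}
for every order $\nu$, every system~\eqref{eq:plant} satisfying Assumption~\ref{ass:plant}, every locally Lipschitz $(y_{\mathrm{ref}},\psi):[0,\infty)\to Y\times I$, and every initial datum of system and controller that satisfies this inequality at $t_0$. If $(y_{\mathrm{ref}},\psi)$ is globally Lipschitz and stays in a compact subset of $Y\times I$, then all signals are bounded and the error is uniformly bounded away from $\psi$.
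\end{theorem}

Statement~(i) holds as soon as some controller achieves the objective for some system on $M$, from all initial times and states, with solutions that depend continuously on these. That controller may know the model, may be designed for one constant reference and one funnel at a time, and may have a state of any dimension that is initialised by any continuous rule. The theorem says that such a controller can do no more than~\eqref{eq:controller}.

The main work is the implication from~(ii) to~(iii). Condition~(ii) concerns one reference value at a time, so we first make the homotopies depend smoothly on the parameters. Put $\underline{r}:=(r_-+r)/2$ and
\begin{align*}
\underline{\Omega}:=\set{(y,r,x)\in\Omega\,\big\vert\,e(y,x)<\underline{r}}.
\end{align*}

\begin{lemma}\label{lem:homotopy}
If~(ii) holds, then there is a smooth map $H:\Omega\times\R\to M$, independent of $s$ for $s\leq0$ and for $s\geq1$, so that all $\omega=(p,x)\in\Omega$ and $s\in\R$ satisfy
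\begin{align*}
H(\omega,0)=x,\qquad (p,H(\omega,s))\in\Omega,\qquad (p,H(\omega,1))\in\underline{\Omega}.
\end{align*}
\end{lemma}
\begin{proof}
By a partition of unity, choose a continuous $\delta:\Omega\to(0,\infty)$ with $\delta(\omega)<\inj_g(x)$ and $\mathbb{B}(x,\delta(\omega))\subseteq M_y^r$ for $\omega=(y,r,x)$. Let $G\subseteq\Omega\times\mathcal{C}([0,1],M)$ consist of the pairs $(\omega,c)$ with
\begin{align*}
c(0)\in\mathbb{B}(x,\delta(\omega)),\qquad c([0,1])\subseteq M_y^r,\qquad c(1)\in M_y^{\underline{r}}.
\end{align*}
This set is open. Its slices are non-empty and contractible by Proposition~\ref{prop:facts}(ii). Lemma~\ref{lem:selection} gives a continuous choice $\omega\mapsto c_\omega$. Let $H(\omega,\cdot)$ rest at $x$ for a short time, follow the minimising geodesic to $c_\omega(0)$, and then follow $c_\omega$. This map is continuous and has the three properties. The last two are open in the strong $\mathcal{C}^0$-topology, so they persist under Whitney approximation relative to $\Omega\times\set{0}$. A smooth reparametrisation makes $H$ stationary outside $[0,1]$.
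\end{proof}

The maps $H(p,\cdot\,,s)$ need not be injective, so they need not be the flow of any feedback on $M$. We let the controller alternate between two phases. In the first, it stores the current state in a register $z$. In the second, it moves the state along the path which $H$ assigns to the stored value. Alternating registers are known from Branicky's simulation of maps by differential equations~\cite{Bra95}. The extra circle has a similar purpose as in the topological arguments of Mather~\cite{Mat65} and of Casson and Gottlieb~\cite{CG77}.

\begin{lemma}\label{lem:flow}
Let Assumption~\ref{ass:compact} and~(ii) hold. On $\W:=\Omega\times\R^{2n+2}\times\R/\Z$, there is a smooth forward complete vector field $V$ with vanishing $P$-component whose flow $\phi$ has the following property: for each compact $Q\subseteq P$, the set $\phi_3(\W_Q)$ lies in a compact subset of $\W$.
\end{lemma}
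\begin{proof}
\textit{Step 1: The stored value.} Choose an embedding $\jmath:M\to\R^{2n+1}$ and a smooth proper function $\mu_0:\Omega\to[0,\infty)$. Then
\begin{align*}
\iota:\Omega\to\R^{2n+2},\qquad \iota(p,x):=\big(\jmath(x),\mu_0(p,x)\big)
\end{align*}
is proper. Hence, there is a continuous $\vartheta:\R^{2n+2}\to\R$ with
\begin{align*}
\vartheta(\iota(\omega))>\mu_0\big(p,H(\omega,s)\big)\qquad\text{for all }\omega=(p,x)\in\Omega,\ s\in\R.
\end{align*}

\textit{Step 2: The motion of the state.} The map
\begin{align*}
\R\times\Omega\to\R\times\Omega\times\R^{2n+2},\qquad (s,\omega)\mapsto\big(s,(p,H(\omega,s)),\iota(\omega)\big)
\end{align*}
is a proper injective immersion. Its image is therefore a closed submanifold, and it lies in the open set $\set{(s,\omega,z)\,\vert\,\mu_0(\omega)<\vartheta(z)}$. Along the image, $\partial_sH$ is a smooth section of the pullback of $\mathcal{T}M$. Extend it to a smooth section $X_s(p,x,z)\in\mathcal{T}_xM$ that vanishes outside this open set.

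For fixed $p=(y,r)$ and $z$, the vector fields $X_s(p,\cdot\,,z)$ are supported in the compact subset $\set{\mu_0(p,\cdot)\leq\vartheta(z)}$ of $M_y^r$. Their flow from $s=0$ to $s=1$, with $p$ and $z$ kept constant, thus defines a smooth map $\Phi$ of $\Omega\times\R^{2n+2}$ to itself. By construction, $H(\omega,\cdot)$ is an integral curve for $z=\iota(\omega)$, so that
\begin{align*}
\Phi(\omega,\iota(\omega))=\big(p,H(\omega,1),\iota(\omega)\big)\in\underline{\Omega}\times\R^{2n+2}.
\end{align*}
Since $\underline{\Omega}$ is open, there is a smooth $\epsilon:\Omega\to(0,1]$ with
\begin{align}\label{eq:precision}
\norm{z-\iota(\omega)}\leq\epsilon(\omega)\quad\Longrightarrow\quad\Phi(\omega,z)\in\underline{\Omega}\times\R^{2n+2}.
\end{align}

\textit{Step 3: The two phases.} Let $\beta_1,\beta_2:[0,1]\to[0,1]$ be smooth, non-decreasing and onto, with derivatives supported in $(0,\frac12)$ and $(\frac12,1)$, respectively. For $\tau\in\R/\Z$, define $V$ by
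\begin{align*}
\ddt p&=0, & \ddt z&=-\beta_1'(\tau)\frac{\norm{z-\iota(\omega)}^2}{\epsilon(\omega)^2}\big(z-\iota(\omega)\big),\\
\ddt\tau&=1, & \ddt x&=\beta_2'(\tau)X_{\beta_2(\tau)}(p,x,z).
\end{align*}
For $\tau\in[0,\frac12]$, the point $\omega$ is constant and $\norm{z-\iota(\omega)}$ does not increase. For $\tau\in[\frac12,1]$, $z$ is constant and $x$ follows a compactly supported field. Hence, $V$ is forward complete. In the first phase,
\begin{align*}
\ddt\norm{z-\iota(\omega)}^{-2}=2\beta_1'(\tau)\epsilon(\omega)^{-2}
\end{align*}
unless $z=\iota(\omega)$. Each full first phase therefore ends with $\norm{z-\iota(\omega)}\leq\epsilon(\omega)$, whatever the initial value of $z$ is. Each full second phase applies $\Phi$.

\textit{Step 4: Compactness.} An integral curve in $\W_Q$ reaches $\tau=0$ within time one. One period later, $\omega\in\underline{\Omega}$ by~\eqref{eq:precision}. After a further half period, the curve lies in
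\begin{align*}
K:=\set{(y,r,x,z,\tfrac12)\,\big\vert\,(y,r)\in Q,\ e(y,x)\leq\underline{r},\ \norm{z-\iota(y,r,x)}\leq1}.
\end{align*}
By Assumption~\ref{ass:compact} and $\underline{r}<r$, this is a compact subset of $\W$. Thus, $\phi_3(\W_Q)$ lies in the compact set $\phi([0,3]\times K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Consider $R:=x(1;0,\cdot):M_y^{r'}\to M_y^r$. The maps $x(t;0,\cdot)$, $t\in[0,1]$, form a homotopy in $M_y^{r'}$ from the identity to $R$. The maps $x(1;t_0,\cdot)$, $t_0\in[0,1]$, restricted to $M_y^r$, form a homotopy in $M_y^r$ from $R\vert_{M_y^r}$ to the identity. Hence, $R$ is a homotopy inverse of the inclusion.

(ii)$\Rightarrow$(iii). Take $\W$, $V$ and $\phi$ from Lemma~\ref{lem:flow}. We integrate along the flow, as in converse Lyapunov theory. Choose a smooth proper function $\mu:\W\to[0,\infty)$ and put
\begin{align*}
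\rho:=\mu+\sqrt{1+(V\mu)^2},\qquad L:=\int_0^3\rho\circ\phi_t\,\mathrm{d}t.
\end{align*}
Then $L$ is smooth and non-negative. Let $Q\subseteq P$ be compact. By Lemma~\ref{lem:flow}, $\mu\circ\phi_3\leq\rho\circ\phi_3\leq C_Q$ on $\W_Q$ for some constant $C_Q$. Since $\rho\geq-V\mu$ and $\rho\geq\mu$, we obtain on $\W_Q$
\begin{align*}
L\geq\mu-\mu\circ\phi_3\geq\mu-C_Q,\qquad VL=\rho\circ\phi_3-\rho\leq C_Q-\mu.
\end{align*}
The sets in Definition~\ref{def:barrier}(b) are therefore closed subsets of compact sublevel sets of $\mu$. Property~(a) follows from Assumption~\ref{ass:compact}.

Given~(iii), the claims on the controller follow from Proposition~\ref{prop:controller}. For the uniform margin, note that $r-e(y,x)$ has a positive minimum on each compact subset of $\W$.

(iii)$\Rightarrow$(i). Apply the controller to $\ddt x=u$ with $\digamma=\mathrm{id}$, $y_{\mathrm{ref}}\equiv y$, a fixed value $\zeta(t_0)$, and $\psi$ continued by the constant $r$. The solutions depend continuously on $(t,t_0,x_0)$.
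\end{proof}

\subsection{A single initial state}

If the condition of Theorem~\ref{thm:main} fails, tracking may still be possible from a well-chosen initial state. We characterise this for finite-dimensional time-invariant closed loops that tolerate small disturbances.

\begin{theorem}\label{thm:single}
Let $Y$ be compact, let $e$ be continuous and let $r>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are a Riemannian manifold $S$, a continuous map $\xi_0:S\to M$, a continuous vector field $F$ on $Y\times S$ with vanishing $Y$-component, a point $w_0\in Y\times S$, a number $\epsilon>0$ and a compact set
\begin{align*}
K\subseteq\set{(y,s)\in Y\times S\,\big\vert\,e(y,\xi_0(s))<r}
\end{align*}
so that each piecewise $\mathcal{C}^1$-curve $w$ starting at $w_0$ with $\norm{\ddt w-F(w)}<\epsilon$ stays in $K$.
\item There are a smooth fibre bundle $\pi:A\to Y$, with $A$ compact and non-empty, and a smooth map $\xi:A\to M$ so that $e(\pi(a),\xi(a))<r$ for all $a\in A$.
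\end{enumerate}
In that case, there is a barrier with $P=Y$ and $Z=A$ whose domain $\W$ contains all points $(\pi(a),\xi(a),a)$ and on which $e(y,x)<r$. From each initial datum with $(y_{\mathrm{ref}}(t_0),x(t_0),\zeta(t_0))\in\W$, the controller~\eqref{eq:controller} then keeps the error below $r$ for all locally Lipschitz references and all systems satisfying Assumption~\ref{ass:plant}.
\end{theorem}

In~(i), $S$ is the joint state space of some system and some controller, $\xi_0$ reads off $x$, and $F(y,\cdot)$ is the closed loop for the reference value $y$. Only slow references and small disturbances have to be tolerated.

\begin{proof}
(i)$\Rightarrow$(ii). We construct an attracting block in the manner of Conley~\cite{Con78}. Choose a smooth compactly supported vector field $V$ with vanishing $Y$-component and $\norm{V-F}<\epsilon/2$ near $K$. Denote its flow by $\phi$. Let $R$ be the set of points that are reached from $w_0$ in positive time along piecewise $\mathcal{C}^1$-curves with $\sup\norm{\ddt w-V(w)}<\epsilon/2$. By~(i), such a curve cannot leave $K$, so that $\overline{R}\subseteq K$.

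A small perturbation of the last piece of a curve shows that $R$ is open. Next, let $w\in\overline{R}$ and $t>0$. A small perturbation of the integral curve from $w$ to $\phi_t(w)$ starts in $R$ and has the same endpoint. Thus,
\begin{align*}
\phi_t(\overline{R})\subseteq R\qquad\text{for all }t>0.
\end{align*}
Choose a smooth $\chi:Y\times S\to[0,1]$ with support in $R$ and $\chi=1$ on $\phi_1(\overline{R})$, and put
\begin{align*}
\Lambda:=\int_{-3}^0\chi\circ\phi_t\,\mathrm{d}t.
\end{align*}
If $\chi$ is positive at time $t$ on an integral curve, then it equals one from time $t+1$ on. Moreover, $\Lambda$ vanishes outside $R$ and equals $3$ on $\phi_4(R)$.

Let $\Lambda(w)=\frac32$. Then $\chi(\phi_t(w))>0$ for some $t\leq-1$, whence $\chi(w)=1$. Also $\chi(\phi_{-3}(w))=0$, as otherwise $\Lambda(w)\geq2$. Therefore, $V\Lambda(w)=1$. Now consider the non-empty compact set
\begin{align*}
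A:=\set{(w,\theta)\in Y\times S\times\R\,\big\vert\,\Lambda(w)-\theta^2=\tfrac32}.
\end{align*}
Its defining function has non-zero derivative along $\partial_\theta$ if $\theta\neq0$, and along $V$ if $\theta=0$. Both directions have vanishing $Y$-component. Hence, $A$ is a manifold and its projection to $Y$ is a submersion, which is a fibre bundle by Proposition~\ref{prop:facts}(i). Since $A\subseteq K\times\R$, a sufficiently close smooth approximation of $(y,s,\theta)\mapsto\xi_0(s)$ serves as $\xi$.

(ii)$\Rightarrow$(i). On $Y\times M\times A$, put
\begin{align*}
\Delta(y,x,a):=d_Y(y,\pi(a))^2+d_g(x,\xi(a))^2.
\end{align*}
For small $\delta>0$, the set $\set{\Delta\leq\delta}$ is compact, $\Delta$ is smooth near it, and $e(y,x)<r$ on it. Let $V$ be the negative gradient of $\Delta$ with respect to $(x,a)$. If $V$ vanishes at a point of this set, then its $x$-component gives $x=\xi(a)$. Since $\pi$ is a submersion, its $a$-component then gives $y=\pi(a)$. Hence, $V\Delta<0$ wherever $0<\Delta\leq\delta$.

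Take $S:=M\times A$ with the projection $\xi_0$, $K:=\set{\Delta\leq\delta}$, a zero $w_0$ of $\Delta$, and a continuous extension $F$ of $V\vert_K$ with vanishing $Y$-component. For small $\epsilon$, $\Delta$ strictly decreases along the curves in~(i) whenever $\Delta=\delta$, which proves~(i). Finally, $\W:=\set{\Delta<\delta}$, $L:=(\delta-\Delta)^{-1}$ and $V$ form a barrier, so that Proposition~\ref{prop:controller} gives the remaining claim.
\end{proof}

\subsection{An obstruction for all continuous controllers}\label{sec:obstruction}

We now consider a continuous output $h:M\to N$ and drop finite dimension, robustness and causality from the requirements.

\begin{definition}
Let $r,T>0$, $x_0\in M$ and $y_0\in N$ with $d_N(h(x_0),y_0)<r$. A \textit{tracker on $[0,T]$} assigns to each $1$-Lipschitz curve $\gamma:[0,T]\to N$ with $\gamma(0)=y_0$ a curve $x_\gamma\in\mathcal{C}([0,T],M)$, continuously in the uniform topologies, so that
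\begin{align*}
x_\gamma(0)=x_0,\qquad \forall\,t\in[0,T]:\ d_N\big(h(x_\gamma(t)),\gamma(t)\big)<r.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:pi3}
Let $r\leq\inf_{y\in N}\inj(y)$, and let $\pi_2(M)$ and $\pi_3(N)$ be finitely generated. If, for some $(x_0,y_0)$, a tracker on $[0,T]$ exists for every $T>0$, then $h_*:\pi_3(M)\to\pi_3(N)$ is surjective.
\end{theorem}

Gottlieb's argument~\cite{Got86} sets the infinite homology of a loop space against the finite dimension of a fibre. We use the same contrast, but a finite cokernel of $h_*$ requires a finer tool. The next lemma is a finite version of Weingram's incompressibility theorem~\cite{Wei71} for the loop space of $S^3$. Its proof is in the spirit of the topological period-index problem, cf.~\cite{AW14}.

\begin{lemma}\label{lem:spheres}
Let $n\geq1$, and let $b>1$ be a power of a prime $\ell$. There is $j_0=j_0(n,b)$ with the following property. If $X$ is an $n$-dimensional manifold, $\mathfrak{a}\in H^2(X;\Z/b)$, and $G:(S^2)^j\to X$ is continuous so that $G^*\mathfrak{a}$ is non-zero on each of the $j$ factors, then $j\leq j_0$.
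\end{lemma}
\begin{proof}
Take a model of $K(\Z/b,2)$ with finite skeleta. Let $K$ be its skeleton of dimension $n':=\max\set{n,3}$, and put $D:=\lfloor n'/2\rfloor$. By cellular approximation, $\mathfrak{a}$ is pulled back from the universal class on $K$. We may therefore replace $X$ by $K$ and $\mathfrak{a}$ by that class.

Since $H^2(K;\Q)=0$, the Bockstein map $H^2(K;\Q/\Z)\to H^3(K;\Z)$ is injective. By Definition-Proposition~\ref{prop:serre}(ii), there is a $PU(m)$-bundle $\mathcal{P}$ over $K$ with $w(\mathcal{P})=\mathfrak{a}/b$. The number $m$ depends on $n$ and $b$ only.

As $H^3((S^2)^j;\Z)=0$, the bundle $G^*\mathcal{P}$ is the projectivisation of a vector bundle $\mathcal{E}$. Write $c_1(\mathcal{E})/m=\sum_it_is_i$, where $s_i$ is the integral generator of the $i$-th factor. By assumption, each $t_i$ is congruent modulo $\Z$ to a non-integer in $\frac1b\Z$. Its $\ell$-adic valuation thus satisfies $\mathrm{v}_\ell(t_i)\leq-1$. For $J\subseteq\set{1,\dots,j}$, let $s_J$ and $t_J$ denote the corresponding products.

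The $m$-th power of $\ch(\mathcal{E})\exp(-c_1(\mathcal{E})/m)$ is the Chern character of $\mathcal{E}^{\otimes m}\otimes(\det\mathcal{E})^{-1}$. This bundle is associated to $G^*\mathcal{P}$, so it is pulled back from $K$. Taking the $m$-th root in $H^*(K;\Q)$ by the binomial series, we find that $\ch(\mathcal{E})\exp(-c_1(\mathcal{E})/m)$ is pulled back from $K$ as well. Hence,
\begin{align*}
\ch(\mathcal{E})=\Big(\sum_{\abs{J'}\leq D}q_{J'}s_{J'}\Big)\prod_{i=1}^j(1+t_is_i),\qquad q_{J'}\in\Q,\quad q_\emptyset=m.
\end{align*}
The coefficient of $s_J$ is $t_JR(J)$, where
\begin{align*}
R(J):=\sum_{J'\subseteq J,\ \abs{J'}\leq D}\frac{q_{J'}}{t_{J'}}.
\end{align*}
By Bott periodicity, the $K$-theory ring of $(S^2)^j$ is generated by line bundles with Chern characters $1+s_i$. All coefficients of $\ch(\mathcal{E})$ are therefore integers, and $\mathrm{v}_\ell(R(J))\geq\abs{J}$.

Now $R$ is a multilinear polynomial of degree at most $D$ in the indicator vector of $J$, and hence also in that of the complement $J^c$. Thus, $R(J)=\sum q'_{J'}$, where the sum runs over $J'\subseteq J^c$ with $\abs{J'}\leq D$. By M\"obius inversion, each $q'_{J'}$ is an integer combination of values $R(J)$ with $\abs{J}\geq j-D$. The same then holds for $R(\emptyset)=m$. This gives $j\leq D+\mathrm{v}_\ell(m)=:j_0$.
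\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi3}]
For $d_N(y,y')<r$, let $[y,y']$ be the minimising geodesic; it depends continuously on its endpoints. Let $\mathcal{F}$ be the homotopy fibre of $h$, which consists of the pairs $(x,c)$ with $c$ a path from $h(x)$ to $y_0$. In the exact sequence
\begin{align*}
\pi_3(M)\xrightarrow{h_*}\pi_3(N)\xrightarrow{\partial}\pi_2(\mathcal{F})\to\pi_2(M),
\end{align*}
$\pi_3(N)$ is identified with $\pi_2$ of the space of loops at $y_0$, and $\partial$ is induced by
\begin{align*}
\Psi_0(\gamma):=\big(x_0,[h(x_0),y_0]*\gamma\big).
\end{align*}
In particular, $\pi_2(\mathcal{F})$ is finitely generated. Suppose that $\alpha\in\pi_3(N)$ is not in the image of $h_*$. Then $\partial\alpha\neq0$, so there are a prime power $b$ and a homomorphism $\chi:\pi_2(\mathcal{F})\to\Z/b$ with $\chi(\partial\alpha)\neq0$. Fix $j>j_0(n,b)$.

Represent $\alpha$ by a smooth family of loops $\gamma_z$, $z\in S^2$, whose member at the base point is constant. After rescaling time, they are $1$-Lipschitz on a common interval $[0,T_0]$. Take a tracker on $[0,T]$ with $T:=jT_0$, and put
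\begin{align*}
\Gamma(z_1,\dots,z_j):=\gamma_{z_1}*\dots*\gamma_{z_j},\qquad G(\mathbf{z}):=x_{\Gamma(\mathbf{z})}(T).
\end{align*}
Then $G$ maps $(S^2)^j$ into a component $U$ of the open set $h^{-1}(\mathbb{B}(y_0,r))$. Define $\Psi_1:U\to\mathcal{F}$ by $\Psi_1(x):=(x,[h(x),y_0])$. With $\gamma=\Gamma(\mathbf{z})$, the formula
\begin{align*}
(\mathbf{z},t)\mapsto\Big(x_\gamma(t),\ \big[h(x_\gamma(t)),\gamma(t)\big]*\gamma\vert_{[t,T]}\Big),\qquad t\in[0,T],
\end{align*}
gives, up to reparametrisation of paths, a homotopy from $\Psi_0\circ\Gamma$ to $\Psi_1\circ G$.

Use the track of the base point under this homotopy to change base points in $\mathcal{F}$. The homomorphism $\chi\circ(\Psi_1)_*:\pi_2(U)\to\Z/b$ then takes the value $\chi(\partial\alpha)\neq0$ on the restriction of $G$ to each factor. By the Hurewicz and universal coefficient theorems, it defines a class $\mathfrak{a}\in H^2(X;\Z/b)$ on the universal cover $X$ of $U$. Since $(S^2)^j$ is simply connected, $G$ lifts to the $n$-dimensional manifold $X$. This contradicts Lemma~\ref{lem:spheres}.
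\end{proof}

For pointing and attitude outputs in dimension at least seven, no stronger condition on the homotopy class of $h$ is necessary. We give $S^2$ the unit round metric and measure distances on $SO(3)$ by the rotation angle, so that both injectivity radii equal $\pi$.

\begin{corollary}
Let $Y=N$ be $S^2$ or $SO(3)$, let $0<r\leq\pi$ and $n\geq7$, and let $\pi_2(M)$ be finitely generated. Then $h$ is homotopic to an output for which the conditions of Theorem~\ref{thm:single} hold if, and only if, $h_*:\pi_3(M)\to\pi_3(N)\cong\Z$ is surjective.
\end{corollary}
\begin{proof}
Applied to $\ddt x=u$, the controller of Theorem~\ref{thm:single} yields trackers on all horizons, so that Theorem~\ref{thm:pi3} gives necessity. Conversely, $\pi_3(N)$ is generated by a fibre bundle $S^3\to N$, namely the Hopf map or the double cover. A preimage of this generator under $h_*$ is represented by an embedding $\xi:S^3\to M$, because $n\geq7$. By homotopy extension, $h$ is homotopic to a map $h'$ for which $h'\circ\xi$ equals the bundle projection. Then Theorem~\ref{thm:single}(ii) holds with $A=S^3$.
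\end{proof}

\section{Examples: A pendulum, exotic manifolds and rotations}

\begin{example}
Let $h$ be a proper submersion onto a complete manifold $Y=N$, and let $r_+$ not exceed the injectivity radius of $N$. Over a geodesic ball, $h$ is a trivial bundle, so that condition~(ii) of Theorem~\ref{thm:main} holds. The same argument applies to any proper topological fibre bundle, in particular to a homeomorphism from an exotic $7$-sphere onto $S^7$. In that case, no smooth output into $S^7$ has full rank everywhere, since it would be a diffeomorphism.
\end{example}

\begin{example}
Let $M=S^1$ be the configuration space of a pendulum with angle $\vartheta$.
\begin{enumerate}[(i)]
\item Let $h:S^1\to S^1$ have degree one and a continuous non-decreasing lift; it may have any number of dead zones. For $I=(0,\pi)$, each $M_y^r$ is an open arc, so that funnel control is possible from all initial data.
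\item Let $h(\vartheta)=-\cos\vartheta$ be the height, $Y=(-c,c)$ with $0<c<1$, and $I=(0,r_+)$. The set $M_y^r$ consists of two arcs if $r\leq1-\abs{y}$, and it is connected otherwise. Hence, the conditions of Theorem~\ref{thm:main} hold if, and only if, $c+r_+\leq1$.
\end{enumerate}
\end{example}

\begin{example}
The controller state in Theorem~\ref{thm:main} cannot be omitted. There is a smooth manifold $M$ with a homeomorphism $h:M\to\R^4$ and a compact subset $K$, no neighbourhood of which embeds smoothly into $\R^4$, cf.~\cite[Section 9.4]{GS99}. Theorem~\ref{thm:main} applies with $Y=\R^4$ and $I=(0,\infty)$, because all $M_y^r$ are contractible. Choose $r<r'$ so that $K\subseteq M_0^{r'}$ and $M_0^r$ lies in a chart, and let $\psi$ decrease from $r'$ to $r$ in finite time. If a smooth memoryless feedback, even a time-varying one, achieved the objective for $\ddt x=u$ and $y_{\mathrm{ref}}\equiv0$ from all initial states, then its flow would embed $M_0^{r'}$ into $M_0^r$. This is impossible.
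\end{example}

\begin{example}
Let $M=SO(3)^j$, $N=SO(3)$, $0<r\leq\pi$ and
\begin{align*}
h(R_1,\dots,R_j)=R_1^{k_1}\cdots R_j^{k_j}
\end{align*}
with positive integers $k_i$. This output is surjective, $\pi_2(M)=0$, and the image of $h_*$ in $\pi_3(N)\cong\Z$ is generated by $\gcd(k_1,\dots,k_j)$. If the greatest common divisor is one, choose integers $c_i$ with $\sum_ic_ik_i=1$. Then $A=SO(3)$ and $\xi(R)=(R^{c_1},\dots,R^{c_j})$ satisfy Theorem~\ref{thm:single}(ii). Otherwise, Theorem~\ref{thm:pi3} gives, for each initial datum, a finite horizon on which no tracker exists, even for $r=\pi$.
\end{example}

\section{Conclusion and outlook}

For fully actuated systems with a known error function and relatively compact funnel sections, we have identified the condition that replaces the rank condition on the output. Continuous control from all initial data is possible if, and only if, the inclusions between the funnel sections are homotopy equivalences. Under Assumption~\ref{ass:plant}, a smooth controller with $2n+3$ states then suffices at every order, without a model of the dynamics. From one initial state, at constant width and over a closed manifold of reference values, robust finite-dimensional tracking is governed by compact fibre bundles.

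The barrier in Theorem~\ref{thm:main} comes from an existence argument, and we have given neither a closed formula nor a quantitative bound on the input. The controller uses the actuated state and not the output alone. The necessity statements do not cover hybrid controllers whose solutions depend discontinuously on the data. It remains open how many controller states are needed, and which of the results persist when the output map is unknown.

\end{document}
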